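# Q-Learning for State-Feedback LQG Control without Stationarity: Closed-Loop Consistency and Exact Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Marelli, Fu and Cai introduced a Q-learning recursion for the state-feedback linear quadratic Gaussian (SF-LQG) problem with unknown system matrices and noise covariance. Their convergence theorem requires the data to be asymptotically mean stationary and persistently exciting. We add simple safeguards to the recursion and remove both hypotheses. For an arbitrary causal input, the estimate is strongly consistent once the excitation grows faster than $\log^4T$. When the recursion controls the plant itself, with a dither that may vanish, no hypothesis on the data is needed. On one trajectory, and with no stabilizing gain supplied, it converges to the optimal controller whenever that controller is stabilizing. The safeguards then act only finitely often. We also obtain the limit laws of the closed-loop estimates. Their rates equal those of system identification, but the variance of the gain, measured in the metric of the cost, is larger by an explicit factor. For every plant with $N$ states this factor exceeds $N+2$.

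## I. Introduction

Q-learning designs a controller by estimating a cost-to-go function instead of a model. Its use in linear quadratic control goes back to [2], for noiseless plants. Guarantees under process noise were given for variants of policy iteration in [3]–[5], all of which start from a stabilizing gain. The off-policy value iteration method of [6] does not need such a gain. Neither do the policy gradient methods of [7], [8], which use many restarted trajectories.

The work closest to ours is [1]. Following [9], its authors handle the unknown noise covariance through one extra parameter, and perform one least-squares value iteration per sample. Their main result on this method [1, Th. 14] gives strong consistency under two hypotheses. The state-input process must be asymptotically mean stationary (AMS), and the smallest eigenvalue of the regression matrix must grow linearly. The first hypothesis in effect presupposes a stabilized plant. The second excludes inputs that approach the optimal feedback. The theorem gives no rate, and the accuracy of the method is assessed in [1] by simulation.

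Much more is known about the classic approach, which identifies the model first. Least squares needs only logarithmic excitation [10]. Adaptive controllers that need no stabilizing gain are available [11]–[13], and the recent work [14] obtains optimality for plants that are only stabilizable. Closed-loop limit laws are derived in [15], given a stabilizing gain. On the model-free side, [16] computes asymptotic errors for the evaluation of a fixed policy, and exhibits plants on which a factor of order $N$ is lost. We know of no earlier limit law for Q-learning in closed loop.

We obtain the following results for a safeguarded version of the recursion of [1].

1. For any causal input, stationary or not, the estimate converges at an explicit rate if the excitation grows faster than $\log^4T$ (Theorem 8). The hypotheses of [1, Th. 14] are a special case (Corollary 9).
2. In closed loop, the method stabilizes the plant and generates the excitation it needs (Theorem 13). Controllability is not assumed, and no stabilizing gain, parameter bound or restart of the plant is used.
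3. With a dither of amplitude $\sigma_t=t^{-\alpha}$, $0<\alpha<1/4$, the Riccati matrix and the gain are asymptotically normal, with errors of order $1/\sqrt T$ and $1/(\sigma_T\sqrt T)$ (Theorem 15). For comparison, the finite-sample bounds of [4] scale as $1/(\sigma^2\sqrt T)$.
4. For every plant, we compute the exact loss of accuracy relative to the classic approach on the same data (Corollary 16).

Section II states the problem, and Section III treats perturbed Riccati iterations. Sections IV and V study the classic and Q-learning approaches. Section VI compares them and Section VII concludes. The Appendix states the standard probabilistic tools.

**Notation 1.** $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\underline\lambda$ the smallest eigenvalue. For $S\succ0$ we use the norm $|X|_S=\min\{d:-dS\preceq X\preceq dS\}$. Convergence in law is written $\Rightarrow$, and $\ell_t=\log(t+2)$.

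The letter $c$ denotes positive deterministic constants, whereas constants in $O(\cdot)$ may depend on the sample path. We write $a_t=O^*(b_t)$ if, with probability one (w.p.1), $\|a_t\|=O(t^\delta b_t)$ for every $\delta>0$. We often use the following fact, which follows on dividing by $b_t$:

$$0\le a_t\le\rho a_{t-1}+O(b_t),\quad \rho<1,\quad b_{t-1}/b_t\to1\quad\text{imply}\quad a_t=O(b_t).\tag{1}$$

## II. Problem description

*a) The SF-LQG problem.* The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\ge1,$$

with $x_t\in\mathbb R^N$, $u_t\in\mathbb R^M$, $x_1$ deterministic and $(A,B)$ stabilizable. The $w_t$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. Let $\xi_t=(x_t,u_t)$. Inputs are *causal*: for some filtration $(\mathcal F_t)$, $\xi_t$ is $\mathcal F_t$-measurable, while $w_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

The stage cost is $\xi_t^\top\Delta\xi_t$, with $\Delta=\operatorname{diag}(Q,R)\succ0$, and the discount factor is $\gamma\in(0,1]$. The value $\gamma=1$ stands for the long-run average cost.

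*b) The SF-LQG solution.* For $X\in\mathbb S^N$, and $Z\in\mathbb S^{N+M}$ with $Z_{22}\succ0$, let

$$H(X)=[A,B]^\top X[A,B],\qquad \mathsf L(Z)=Z_{22}^{-1}Z_{21},\qquad \mathsf P(Z)=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}.$$

The discrete algebraic Riccati equation (DARE)

$$P=\mathsf P(\Lambda),\qquad \Lambda=\Delta+\gamma H(P),$$

has a unique solution $P\succ0$. The optimal input is $u_t=-Lx_t$, with $L=\mathsf L(\Lambda)$. Let $F=A-BL$. Since $P=Q+L^\top RL+\gamma F^\top PF$, the map $X\mapsto\gamma F^\top XF$ is a strict contraction for $|\cdot|_P$. In particular, $F$ is stable if $\gamma=1$.

*c) Research problem.* The matrices $A$, $B$ and $\Sigma$ are unknown. As in [1], [9], Q-learning estimates $\theta=(\Lambda,\eta)$, where $\eta=\gamma\operatorname{Tr}(\Sigma P)$. We ask whether it converges without stationarity and persistent excitation, in particular when it chooses its own input, and how accurate it then is.

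## III. Preliminary result: perturbed Riccati iterations

For a gain $K$ let

$$J_K=\begin{bmatrix}I&0\\-K&I\end{bmatrix},\qquad Z[K]=J_K^\top ZJ_K .$$

Thus $Z[K]$ is the form $Z$ written in the variables $(x,u+Kx)$. Direct computation gives $Z[K][K']=Z[K+K']$ and

$$\begin{gathered}\mathsf P(Z[K])=\mathsf P(Z),\qquad \mathsf L(Z[K])=\mathsf L(Z)-K,\\ \Lambda[L]=\operatorname{diag}(P,\Lambda_{22}),\qquad H(X)[L]=[F,B]^\top X[F,B].\end{gathered}\tag{2}$$

The next result allows perturbations proportional to the iterate. Its proof uses the comparison argument of [17]. Related robustness results appear in [6].

**Proposition 2.** *There exist $\bar\varepsilon,c>0$ and $\rho<1$ with the following property. Let $X\in\mathbb S^N$ and $Z=\Delta+\gamma H(X)+E$, where $E$ is symmetric, $\|E\|\le\varepsilon(1+\|X\|)$ and $\varepsilon\le\bar\varepsilon$. Then:*

1. *$|Z-\Lambda|_\Lambda\le\rho|X-P|_P+c\varepsilon$. If $Z\succ0$, then also $|\mathsf P(Z)-P|_P\le|Z-\Lambda|_\Lambda$.*
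2. *If $0\preceq X\preceq2P$, then $\Delta/2\preceq Z\preceq2\Lambda$ and $0\preceq\mathsf P(Z)\preceq2P$.*

*Proof.* 1) Since $\Delta\succ0$, we have $\gamma H(P)=\Lambda-\Delta\preceq\rho_0\Lambda$ for some $\rho_0\in(0,1)$. Let $d=|X-P|_P$. As $H$ is linear and monotone,

$$|Z-\Lambda|_\Lambda\le\rho_0d+c\varepsilon(1+d).$$

The first bound follows with $\rho=(1+\rho_0)/2$ and $c\bar\varepsilon\le1-\rho$.

The number $x^\top\mathsf P(Z)x$ is the minimum over $u$ of the form $Z$ at $(x,u)$, so $\mathsf P$ is monotone and positively homogeneous. With $d'=|Z-\Lambda|_\Lambda$, this gives $\mathsf P(Z)\preceq(1+d')P$. The bound $\mathsf P(Z)\succeq(1-d')P$ follows in the same way if $d'<1$, and from $\mathsf P(Z)\succ0$ otherwise.

2) Here $d\le1$, so $|Z-\Lambda|_\Lambda\le1$ and $Z\preceq2\Lambda$. After reducing $\bar\varepsilon$, we also have $Z\succeq\Delta+E\succeq\Delta/2$. Monotonicity gives the bounds on $\mathsf P(Z)$. ∎

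## IV. Classic solution using system identification

This section sets up the benchmark. Throughout it, $F$ is stable.

### A. Nearly optimal inputs

Let $v_t$ be independent $\mathcal N(0,I_M)$ vectors, independent of $(w_t)$. Fix $0<\alpha<1/4$ and put

$$\sigma_t=t^{-\alpha},\qquad\beta=\tfrac12-2\alpha,\qquad n_T=\sum_{t\le T}\sigma_t^2\sim\frac{T\sigma_T^2}{1-2\alpha}.\tag{3}$$

**Definition 3.** An input is *nearly optimal* if each $u_t$ is a function of $v_1,\dots,v_t,w_1,\dots,w_{t-1}$ with finite moments of all orders, and

$$u_t=-Lx_t+\sigma_t\tilde v_t,\qquad \tilde v_t-v_t=O^*(t^{-\beta}).$$

Let $C=FCF^\top+\Sigma$. Symbols $x,v,w$ without a time index will denote independent centered Gaussian vectors with covariances $C,I,\Sigma$.

**Lemma 4.** *For a nearly optimal input, let $z_t=(x_t,\tilde v_t,\sigma_t)$ and $z=(x,v,0)$.*

1. *For any polynomial $p$ and $0\le k\le4$, w.p.1,*
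$$\frac1T\sum_{t\le T}(\sigma_t/\sigma_T)^kp(z_t)\to\frac{\mathbb Ep(z)}{1-k\alpha}.$$
2. *Let $g$ be a vector polynomial with $\mathbb Eg(z_0,w)=0$ for every fixed $z_0$. For $0\le k\le2$,*
$$\frac1{\sqrt T}\sum_{t\le T}(\sigma_t/\sigma_T)^kg(z_t,w_t)\Rightarrow\mathcal N\Big(0,\frac{\operatorname{Cov}g(z,w)}{1-2k\alpha}\Big).$$

*Proof.* 1) Extend $(w_t)$ to all integer times, and let $\bar x_t$ be the stationary solution of $\bar x_{t+1}=F\bar x_t+w_t$. The Gaussian process $\bar z_t=(\bar x_t,v_t,0)$ is stationary and ergodic, and $\bar z_t=O^*(1)$. Stability and (1) give $x_t-\bar x_t=O^*(t^{-\alpha})$. Hence $p(z_t)-p(\bar z_t)\to0$, and the ergodic theorem gives the case $k=0$. Summation by parts gives the other cases, since $k\alpha<1$.

2) The summands are martingale differences. Their total conditional covariance converges by part 1, with exponent $2k$. Since $\sigma_t\le1$, their conditional fourth moments add up to at most

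$$O^*(1)\,T^{-2}\sigma_T^{-2k}\sum_{t\le T}(\sigma_t/\sigma_T)^{2k}=O^*(T^{2k\alpha-1})\to0 .$$

Fact B of the Appendix applies. ∎

### B. Asymptotic properties of the estimate

Let $\mathcal L(Y)=\sum_{i\ge0}\gamma^i(F^i)^\top YF^i$ and $G=F^\top P\Sigma PF$.

**Definition 5.** Estimates $(\hat P_T,\hat L_T)$ have *accuracy* $(\Gamma_P,\Gamma_L)$ if

$$\sqrt T(\hat P_T-P)\Rightarrow\gamma\mathcal L(Y),\qquad\sqrt{n_T}(\hat L_T-L)\Rightarrow\gamma\Lambda_{22}^{-1}W.$$

Here the rows of $W$ are independent $\mathcal N(0,\Gamma_L)$ vectors, and $Y$ is a centered Gaussian element of $\mathbb S^N$ with

$$\operatorname{Var}\operatorname{Tr}(SY)=4\operatorname{Tr}(SC^{-1}S\,\Gamma_P),\qquad S\in\mathbb S^N.$$

The classic approach solves the DARE for the least-squares estimates $\hat A_T,\hat B_T$, with an arbitrary output if this is impossible. The following result is essentially due to Wang and Janson [15]. We include a proof because our input is generated by a different algorithm.

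**Theorem 6.** *For a nearly optimal input, the classic estimates have accuracy $(G,G)$.*

*Proof.* 1) We have $x_{t+1}=Fx_t+B\sigma_t\tilde v_t+w_t$. Let $\tilde F=\hat A_T-\hat B_TL-F$ and $\tilde B=\hat B_T-B$. By Lemma 4, the Gram matrix of the vectors $(x_t/\sqrt T,\sigma_t\tilde v_t/\sqrt{n_T})$ tends to $\operatorname{diag}(C,I)$, and

$$\sqrt T\tilde F=\frac1{\sqrt T}\sum_{t\le T} w_tx_t^\top C^{-1}+o_p(1),\qquad\sqrt{n_T}\tilde B=\frac1{\sqrt{n_T}}\sum_{t\le T}\sigma_tw_t\tilde v_t^\top+o_p(1).$$

2) The map $X\mapsto X-\gamma F^\top XF$ has inverse $\mathcal L$. By (2) and the implicit function theorem, the DARE solution is smooth near $(A,B)$, and

$$\begin{aligned}\hat P_T-P&=\gamma\mathcal L(F^\top P\tilde F+\tilde F^\top PF)+O_p(1/n_T),\\ \hat L_T-L&=\gamma\Lambda_{22}^{-1}\tilde B^\top PF+O_p(T^{-1/2}).\end{aligned}$$

Since $\sqrt T\ll n_T\ll T$, both remainders are negligible. Lemma 4-2 gives the stated laws. ∎

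## V. Solution using Q-learning

### A. Proposed method

We identify $\mathbb S^{N+M}\times\mathbb R$ with $\mathbb R^D$ through an orthonormal basis, and let $\phi_t=(\xi_t\xi_t^\top,1)$. Then $\zeta^\top\phi_t=\xi_t^\top Z\xi_t+b$ for $\zeta=(Z,b)$. Define

$$\omega_t=\min\{1,\ell_t/\|\xi_t\|\}^4,\qquad U_T=I+\sum_{t\le T}\omega_t\phi_t\phi_t^\top,\qquad\kappa_T=\|\Delta\|e^{\sqrt{\ell_T}}.$$

The method produces $\theta_T=(\Lambda_T,\eta_T)$, together with $P_T=\mathsf P(\Lambda_T)$ and $L_T=\mathsf L(\Lambda_T)$. After observing $x_{T+1}$, it forms the candidate

$$\theta_T^\circ=(\Lambda_T^\circ,\eta_T^\circ)=(\Delta,0)+\gamma U_T^{-1}\sum_{t\le T}\omega_t\phi_t\,x_{t+1}^\top P_{T-1}x_{t+1}.\tag{4}$$

It sets $\theta_T=\theta_T^\circ$ if three tests are passed:

- **(T1)** $\|\Lambda_T^\circ\|\le\kappa_T$;
- **(T2)** $[\Lambda_T^\circ]_{22}\succeq R/2$;
- **(T3)** $\Lambda_T^\circ\succ0$, or the last reset occurred at most $\ell_T$ samples earlier.

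Otherwise it *resets* the estimate to $\theta_T=(\Delta,0)$. Time $0$ counts as a reset. A reset affects neither the plant nor the accumulated data.

Without the weights, the tests and the term $I$ in $U_T$, (4) is the recursion of [1]. Weighted least squares and expanding truncations are standard devices [11], [18]. The recursive least-squares implementation in [1] carries over. With rank-one updates it costs $O((N+M)^4)$ operations per sample, and the tests add $O((N+M)^3)$.

By construction,

$$\omega_t(1+\|\xi_t\|^2)\le2\ell_t^2,\quad\omega_t\|\phi_t\|^2\le2\ell_t^4,\quad\|L_T\|\le c\kappa_T,\quad\|P_T\|\le c\kappa_T^2.\tag{5}$$

### B. Asymptotic properties for arbitrary inputs

Let $h(X)=(H(X),\operatorname{Tr}(\Sigma X))$. Then $x_{t+1}^\top Xx_{t+1}=\phi_t^\top h(X)+\epsilon_t(X)$, where

$$\epsilon_t(X)=2w_t^\top X[A,B]\xi_t+w_t^\top Xw_t-\operatorname{Tr}(\Sigma X).$$

Therefore

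$$\begin{aligned}\theta_T^\circ&=(\Delta,0)+\gamma h(P_{T-1})+e_T(P_{T-1}),\\ e_T(X)&=\gamma U_T^{-1}\Big(\sum_{t\le T}\omega_t\phi_t\epsilon_t(X)-h(X)\Big).\end{aligned}\tag{6}$$

We write $E_T(X)$ for the matrix component of $e_T(X)$. Since $P_{T-1}$ depends on the data, we need a bound that is uniform in $X$. The argument is of the type used in [10], [11].

**Lemma 7.** *For any causal input, w.p.1, $\sup_{\|X\|\le1}e_T(X)^\top U_Te_T(X)=O(\ell_T^4)$.*

*Proof.* By linearity it suffices to treat each $X$ in a basis. Let $m_T=U_Te_T(X)$, $q_T=m_T^\top U_T^{-1}m_T$ and $a_t=\omega_t\phi_t^\top U_t^{-1}\phi_t$. Given $\mathcal F_t$, the variable $\epsilon_t(X)$ is centered, with variance at most $c(1+\|\xi_t\|^2)$. From (5) and $U_t\succeq U_{t-1}$,

$$\mathbb E[q_t/\ell_t^4\mid\mathcal F_t]\le q_{t-1}/\ell_{t-1}^4+ca_t/\ell_t^2.$$

As $\det U_{t-1}=(1-a_t)\det U_t$, we have $\sum_{t\le T}a_t\le\log\det U_T\le c\ell_T$. Summing separately over the ranges $2^i\le\ell_t<2^{i+1}$ gives $\sum_t a_t/\ell_t^2<\infty$. By Fact A, $q_t/\ell_t^4$ converges. ∎

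**Theorem 8.** *For any causal input, let $\varepsilon_T=\ell_T^2/\sqrt{\underline\lambda(U_T)}$. Then, w.p.1 on the event $\{\varepsilon_T\to0\}$, there are finitely many resets and*

$$\|\theta_T-\theta\|=O(\varepsilon_T).$$

*Proof.* Lemma 7 gives $\|e_T(X)\|\le O(\varepsilon_T)\|X\|$, so Proposition 2 applies to (6) for all large $T$.

1) At a reset, $P_T=Q\preceq2P$. If the reset is late enough, Proposition 2-2 and induction show that every later candidate lies between $\Delta/2$ and $2\Lambda$. These candidates pass all the tests. Hence there are finitely many resets.

2) By (T3), $\Lambda_T=\Lambda_T^\circ\succ0$ for all large $T$. Proposition 2-1 then gives

$$|P_T-P|_P\le|\Lambda_T-\Lambda|_\Lambda\le\rho|P_{T-1}-P|_P+O(\varepsilon_T).$$

By (5), $0\le\underline\lambda(U_T)-\underline\lambda(U_{T-1})\le2\ell_T^4$, so $\varepsilon_{T-1}/\varepsilon_T\to1$. Now (1) gives the rate for $P_T$ and $\Lambda_T$, and (6) gives it for $\eta_T$. ∎

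**Corollary 9.** *Suppose, as in [1, Th. 14], that $(\xi_t)$ is AMS and that $\liminf_T\underline\lambda(T^{-1}\sum_{t\le T}\phi_t\phi_t^\top)>0$ w.p.1. Then $\|\theta_T-\theta\|=O(\log^2T/\sqrt T)$ w.p.1.*

*Proof.* Let $\mathcal A$ be the event that $\{\phi_t:t\ge s\}$ spans $\mathbb R^D$ for every $s$. Let $\mathcal B$ be the event that, for some integer $n$,

$$\liminf_T\underline\lambda\Big(\frac1T\sum_{t\le T}\phi_t\phi_t^\top1_{\{\|\xi_t\|\le n\}}\Big)>0.$$

Both events are shift invariant. Under a stationary ergodic law for which $\mathcal A$ has probability one, $\phi_1$ is not confined to a proper subspace. Hence $\mathbb E\phi_1\phi_1^\top1_{\{\|\xi_1\|\le n\}}\succ0$ for some $n$, and $\mathcal B$ holds w.p.1.

By ergodic decomposition, $\mathcal A\setminus\mathcal B$ is null for every stationary law. It is therefore null for every AMS law, since such a law agrees with its stationary mean on invariant events [19]. The excitation hypothesis implies $\mathcal A$. On $\mathcal B$ we have $\liminf\underline\lambda(U_T)/T>0$, because $\ell_t\to\infty$. Theorem 8 applies. ∎

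The next example shows that the recursion of [1] does need a modification when the data are not stationary.

**Example 10.** Let $N=M=1$, $A=B=\Sigma=1$, $x_1=0$ and $u_t=v_t$. The unmodified recursion gives $[\Lambda_T]_{22}=R+\gamma P_{T-1}(1+b_T)$, where $b_T$ is the last coefficient in the regression of $\epsilon_t(1)$ on

$$\psi_t=(x_t^2/T,\ x_tv_t/\sqrt T,\ 1,\ v_t^2-1).$$

By Donsker's theorem and second moment bounds on the martingale terms, $T^{-1}\sum\psi_t\psi_t^\top$ converges in law to a w.p.1 nonsingular matrix with last row $(0,0,0,2)$. The excitation is thus of order $T$ in probability. Also, $T^{-1}\sum\psi_t\epsilon_t(1)$ is bounded in mean square. Hence

$$b_T=\frac1{2T}\sum_{t\le T}(v_t^2-1)\epsilon_t(1)+o_p(1).$$

The leading term has variance tending to $2$, and bounded fourth moment by Burkholder's inequality. So $b_T$ does not tend to zero in probability. Since $\Lambda_{22}=R+\gamma P$, the unmodified recursion is inconsistent.

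### C. Stability and consistency in closed loop

We now let the method control the plant. Divide time into blocks $\{\tau_j,\dots,t_j\}$, with $t_j=j(N+1)$ and $\tau_j=t_j-N$. In block $j$ apply

$$u_t=-K_jx_t+r_j\sigma_tv_t,\qquad K_j=L_{\tau_j-1},\qquad r_j=\max\{1,\|x_{\tau_j}\|/\ell_{\tau_j}\}.\tag{7}$$

The factor $r_j$ keeps the dither visible when the state is large. The random feedback gains of [12] play a similar role.

In this subsection $\sigma_t\in[0,1]$ is any deterministic sequence. Let $\varsigma_j$ be its minimum over block $j$. We require, for some $\beta>0$ and all large $T$,

$$\sum_{t_j\le T}\varsigma_j^4\ge cT^{2\beta}.\tag{8}$$

This holds for (3). It also holds for dithers that act only in a sparse set of blocks, with energy $\sum_{t\le T}\sigma_t^2$ an arbitrarily small power of $T$.

The main difficulty comes from the uncontrollable modes. While the state diverges, the regression noise masks these modes, and the corresponding entries of $\Lambda_T$ need not converge. We show that the controllable part is learned nevertheless. This stabilizes the plant, after which the other entries can be learned too.

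**Notation 11.** The method is invariant under orthogonal changes of state coordinates. We may thus write $x_t=(x_t^{\rm c},x_t^{\rm s})$ and

$$A=\begin{bmatrix}A^{\rm c}&*\\0&A^{\rm s}\end{bmatrix},\qquad B=\begin{bmatrix}B^{\rm c}\\0\end{bmatrix},$$

with $(A^{\rm c},B^{\rm c})$ controllable and $A^{\rm s}$ stable. For any other matrix, the superscript ${\rm c}$ deletes the rows and columns belonging to $x^{\rm s}$. Then

$$H(X)^{\rm c}=[A^{\rm c},B^{\rm c}]^\top X^{\rm c}[A^{\rm c},B^{\rm c}],\quad\mathsf P(Z)^{\rm c}=\mathsf P(Z^{\rm c}),\quad\mathsf L(Z)^{\rm c}=\mathsf L(Z^{\rm c}).\tag{9}$$

The next lemma does not assume stability.

**Lemma 12.** *Under (7) there is a deterministic sequence $k_T=O^*(1)$ such that the following holds w.p.1 for all large $T$. For every $\zeta=(Z,b)$, each of the quantities*

$$\|Z^{\rm c}\|^2\sum_{t_j\le T}\varsigma_j^4,\tag{10}$$

$$\sum_{t_j\le T}r_j^{-4}\big(\|Z[K_j]_{11}\|^2+\varsigma_j^2\|Z[K_j]_{21}\|^2+\varsigma_j^4\|Z_{22}\|^2\big),\tag{11}$$

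$$\|\zeta\|^2\sum_{t_j\le T}r_j^{-8}\varsigma_j^4\tag{12}$$

*is at most $k_T\,\zeta^\top U_T\zeta$.*

*Proof.* The letter $k$ denotes quantities of the form $c\kappa_T^c$, all of which are $O^*(1)$. Let $\mathbb E_j$ be the expectation given $(v_t,w_t:t<\tau_j)$, and let $V_j=\omega_{t_j}\phi_{t_j}\phi_{t_j}^\top$. Sums over $j$ range over $t_j\le T$.

1) We first show that, w.p.1 for all large $T$,

$$\sum_j\mathbb E_jV_j\preceq kU_T.\tag{13}$$

Fix $T$ and a unit vector $\zeta$, and let $a_j=\zeta^\top V_j\zeta/(2\ell_T^4)\in[0,1]$. Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\mathbb E_je^{-a_j}\le e^{-\mathbb E_ja_j/2}$. By iterated conditioning and Markov's inequality,

$$\mathbb P\Big\{\sum_j(\tfrac12\mathbb E_ja_j-a_j)>(D+2)\log T\Big\}\le T^{-D-2}.$$

Take a union bound over a $1/T$-net of the unit sphere with at most $(3T)^D$ points, and apply the Borel–Cantelli lemma. The sum is a quadratic form in $\zeta$ with operator norm at most $T$, so passing from the net to the sphere adds at most $2$. Thus $\sum_j\mathbb E_jV_j\preceq2U_T+c\ell_T^5I$. Since $U_T\succeq I$, (13) follows.

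2) Fix $j$ and $\zeta$, and let $p=\zeta^\top\phi_{t_j}$. Conditionally, $\xi_{t_j}$ is Gaussian, and (5) and (7) give $\mathbb E_j\|\xi_{t_j}\|^2\le kr_j^2$. The event $\|\xi_{t_j}\|^2>324\,\mathbb E_j\|\xi_{t_j}\|^2$ has conditional probability at most $1/324$. By Fact C and the Cauchy–Schwarz inequality, it contributes at most half of $\mathbb E_jp^2$. Outside it, $\omega_{t_j}\ge1/(kr_j^4)$. Therefore

$$\mathbb E_jp^2\le kr_j^4\,\zeta^\top(\mathbb E_jV_j)\zeta.\tag{14}$$

3) We have $p=y^\top Z[K_j]y+b$, with $y=(x_{t_j},r_j\sigma_{t_j}v_{t_j})$. The conditional covariance $S$ of $y$ satisfies

$$S\succeq\operatorname{diag}(\Sigma+r_j^2\varsigma_j^2\mathcal C\mathcal C^\top,\ r_j^2\varsigma_j^2I),\qquad\mathcal C=[B,\dots,(A-BK_j)^{N-1}B].$$

By Fact C, $\mathbb E_jp^2\ge2\operatorname{Tr}\{(Z[K_j]S)^2\}$, and this trace is monotone in $S\succeq0$. Since $S\succeq c\operatorname{diag}(I,\varsigma_j^2I)$, the bracket in (11) is at most $c\,\mathbb E_jp^2$. With (13) and (14), this bounds (11).

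It also gives $\varsigma_j^4\|Z\|^2\le k\mathbb E_jp^2$. As $|b|\le|\mathbb E_jp|+kr_j^2\|Z\|$, we get $\varsigma_j^4\|\zeta\|^2\le kr_j^4\mathbb E_jp^2$. This bounds (12).

4) Let $\Pi$ be the orthogonal projector onto the controllable subspace. For any $f$, the noiseless plant can be steered from $0$ to $\Pi f$ in $N$ steps, with states and inputs bounded by $c\|\Pi f\|$. Producing the same trajectory under the feedback $K_j$ shows that $\Pi f=\mathcal Cg$ for some $g$ with $\|g\|\le k\|\Pi f\|$. Hence

$$\|\Pi f\|^2=f^\top\mathcal Cg\le k\|\mathcal C^\top f\|\,\|\Pi f\|,$$

which gives $\Pi\preceq k\,\mathcal C\mathcal C^\top$. So $kS\succeq r_j^2\varsigma_j^2\operatorname{diag}(\Pi,I)$, and $r_j^4\varsigma_j^4\|Z[K_j]^{\rm c}\|^2\le k\mathbb E_jp^2$.

Finally, $Z[K_j]^{\rm c}=Z^{\rm c}[K_j^{\rm c}]$ implies $\|Z^{\rm c}\|\le k\|Z[K_j]^{\rm c}\|$. The factor $r_j^4$ cancels against the one in (14), and (13) bounds (10). ∎

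We can now state the main consistency result.

**Theorem 13.** *Let $F$ be stable, which is automatic if $\gamma=1$. Under (7) and (8), w.p.1:*

1. *$1/\underline\lambda(U_T)=O^*(T^{-2\beta})$ and $\theta_T-\theta=O^*(T^{-\beta})$.*
2. *$x_t=O(\sqrt{\log t})$, there are finitely many resets, and $\omega_t=r_j=1$ for all large $t$ and $j$.*

*Proof.* By the Borel–Cantelli lemma, $v_t$ and $w_t$ are $O(\sqrt{\ell_t})$. So is $x_t^{\rm s}$, because $A^{\rm s}$ is stable. In block $j$,

$$\|r_j\sigma_tv_t\|\le o(1)\|x_{\tau_j}\|+O(\sqrt{\ell_t}).\tag{15}$$

Steps 1–3 show that $x_t=O^*(1)$. They are not needed if $B=0$.

1) Lemma 7, (8) and (10) give $\|E_T(X)^{\rm c}\|\le O^*(T^{-\beta})\|X\|$. Since $P_{T-1}=O^*(1)$ by (5),

$$(\Lambda_T^\circ)^{\rm c}=\Delta^{\rm c}+\gamma[A^{\rm c},B^{\rm c}]^\top P_{T-1}^{\rm c}[A^{\rm c},B^{\rm c}]+o(1).$$

By (9), $P^{\rm c}$ solves the DARE of the controllable subsystem. Proposition 2 therefore applies to that subsystem. If there are finitely many resets, (T3) and Proposition 2-1 give $L_T^{\rm c}\to L^{\rm c}$.

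2) Suppose instead that there are infinitely many resets, and let $s$ be a late one. For $T>s$, up to and including the next reset, Proposition 2 gives

$$\Delta^{\rm c}/2\preceq(\Lambda_T^\circ)^{\rm c}\preceq2\Lambda^{\rm c},\qquad|(\Lambda_T^\circ)^{\rm c}-\Lambda^{\rm c}|_{\Lambda^{\rm c}}\le\rho^{T-s}+o(1),\tag{16}$$

where $o(1)$ is uniform in $T$ as $s\to\infty$. In particular, (T2) is passed.

Lemma 7, $U_T\succeq I$ and $[\Lambda_{T-1}]_{22}\succeq R/2$ give

$$\|\Lambda_T^\circ\|\le O(\ell_T^2)(1+\|\Lambda_{T-1}\|)^2.$$

For fixed $i$, the first $i$ candidates after $s$ are thus bounded by a fixed power of $\ell_s$. They pass (T1) when $s$ is large. They pass (T3) because $i\le\ell_s$. Hence the gaps between resets tend to infinity.

3) In both cases $L_T^{\rm c}$ is bounded. The matrix $A^{\rm c}-B^{\rm c}L^{\rm c}$ is a diagonal block of the block triangular matrix $F$, so it is stable. Choose a vector norm $|\cdot|$ for which its induced norm is below some $\rho_1<1$. Call a time in block $j$ *bad* if the induced norm of $A^{\rm c}-B^{\rm c}K_j^{\rm c}$ exceeds $\rho_1$. Let $\mu\ge1$ bound all these induced norms.

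By step 1 and (16), there is an $n$ such that every late bad time is among the $n$ times following a reset. Choose a multiple $m>n$ of $N+1$ with $\mu^n\rho_1^{m-n}\le1/4$. By step 2, every late window of length $m$ contains at most $n$ bad times. From (5) and (15),

$$x_{t+1}^{\rm c}=(A^{\rm c}-B^{\rm c}K_j^{\rm c})x_t^{\rm c}+f_t,\qquad|f_t|\le o(1)|x_{\tau_j}^{\rm c}|+O^*(1).$$

For a late block start $\tau$, this gives first $|x_t^{\rm c}|\le O(1)|x_\tau^{\rm c}|+O^*(1)$ for $\tau\le t\le\tau+m$, and then

$$|x_{\tau+m}^{\rm c}|\le\tfrac12|x_\tau^{\rm c}|+O^*(1).$$

Hence $x_t=O^*(1)$.

4) Now $r_j=O^*(1)$, so (8) and (12) give $1/\underline\lambda(U_T)=O^*(T^{-2\beta})$. Theorem 8 yields the rate for $\theta_T$ and shows that there are finitely many resets.

In particular $K_j\to L$. Repeat the window argument of step 3 for the whole state, now with no bad times and with the forcing bounded by (15). This gives $x_t=O(\sqrt{\ell_t})$. Therefore $r_j=1$ eventually. It follows that $\xi_t=O(\sqrt{\ell_t})$, and so $\omega_t=1$ eventually. ∎

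**Remark 14.** For $\gamma<1$ the optimal gain need not be stabilizing. In that case one can control the plant with the recursion for $\gamma=1$, and run the discounted recursion on the same data. Both use the same $U_T$, so Theorems 13 and 8 give $\theta_T-\theta=O^*(T^{-\beta})$. Thus $\theta$ is learned for every stabilizable plant and every discount factor.

### D. Accuracy in closed loop

The rate in Theorem 13 is far from the true rate for $P_T$ and $L_T$. Define

$$\nu=\operatorname{Tr}(GC)+\tfrac12\operatorname{Tr}\{(P\Sigma)^2\}.$$

**Theorem 15.** *Let $F$ be stable, and use (7) with $\sigma_t=t^{-\alpha}$, $0<\alpha<1/4$. Then the input is nearly optimal, and*

$$P_T-P=O^*(T^{-1/2}),\qquad L_T-L=O^*(T^{\alpha-1/2}).$$

*Moreover, $(P_T,L_T)$ has accuracy*

$$\Gamma_P=2G+\tfrac\nu2C^{-1},\qquad\Gamma_L=2G+\nu C^{-1}.$$

*Proof.* Take $\beta$ as in (3). Let $\tilde P_T=P_T-P$ and $\tilde L_T=L_T-L$, and let $E_T^{11}(X)$ and $E_T^{21}(X)$ denote blocks of $E_T(X)[L]$. By Theorem 13, (2) and (6), for all large $T$,

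$$\tilde L_T=[\Lambda_T]_{22}^{-1}\big(\gamma B^\top\tilde P_{T-1}F+E_T^{21}(P_{T-1})\big),\tag{17}$$

$$\tilde P_T=\gamma F^\top\tilde P_{T-1}F+E_T^{11}(P_{T-1})-\tilde L_T^\top[\Lambda_T]_{22}\tilde L_T.\tag{18}$$

1) *Rates.* Suppose $\tilde L_T=O^*(T^{-a})$ for some $0\le a\le\alpha$. This is true for $a=0$. Let $Z=E_T(X)$ with $\|X\|\le1$. There are at least $cT$ blocks with $T/2\le t_j\le T$. By Lemma 7 and (11), one of them satisfies

$$\|Z[K_j]_{11}\|+\sigma_T\|Z[K_j]_{21}\|+\sigma_T^2\|Z_{22}\|=O^*(T^{-1/2}).$$

Now $Z[L]=Z[K_j][L-K_j]$ and $L-K_j=O^*(T^{-a})$. Therefore, uniformly in $\|X\|\le1$,

$$E_T^{21}(X)=O^*(T^{-\beta-a}),\qquad E_T^{11}(X)=O^*(T^{-\beta-2a}).\tag{19}$$

By (17), the last term of (18) is $o(\|\tilde P_{T-1}\|)+O^*(T^{-2\beta-2a})$. Applying (1) in the norm $|\cdot|_P$ gives $\tilde P_T=O^*(T^{-\beta-2a})$. Then (17) gives $\tilde L_T=O^*(T^{-\beta-a})$.

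We may thus replace $a$ by $\min\{a+\beta,\alpha\}$. After finitely many repetitions $a=\alpha$, which gives both rates. Eventually $\tilde v_t-v_t=(L-K_j)x_t/\sigma_t=O^*(t^{-\beta})$. All moments of $u_t$ are finite by (5) and (7), so the input is nearly optimal.

2) *Rescaling the regression.* For fixed $T$, put $\varrho_t=\sigma_t/\sigma_T$ and

$$\psi_t=(x_tx_t^\top-C,\ \ 2\varrho_t\tilde v_tx_t^\top,\ \ \varrho_t^2\tilde v_t\tilde v_t^\top,\ \ 1).$$

For $\zeta=(Z,b)$ we have $\zeta^\top\phi_t=\chi^\top\psi_t$, where

$$\chi=\big(Z[L]_{11},\ \ \sigma_TZ[L]_{21},\ \ \sigma_T^2Z_{22},\ \ b+\operatorname{Tr}(CZ[L]_{11})\big).$$

Write $\zeta=\Xi_T\chi$. Then $\psi_t=\Xi_T^\top\phi_t$ and $\|\Xi_T\|=O(\sigma_T^{-2})=o(\sqrt T)$. Because of this bound, the term $I$ in $U_T$, the term $h(P)$ in (6), and the finitely many weights different from one are all negligible below.

By Lemma 4-1, $\Omega_T=T^{-1}\Xi_T^\top U_T\Xi_T$ converges w.p.1 to the operator $\Omega$ given by

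$$\chi^\top\Omega\chi=2\operatorname{Tr}\{(\chi_1C)^2\}+\frac{4\operatorname{Tr}(\chi_2C\chi_2^\top)}{1-2\alpha}+\int_0^1\mathbb E(s^{-2\alpha}v^\top\chi_3v+\chi_4)^2\,ds.$$

The cross terms vanish because $x$ and $v$ are independent and centered. This form is positive definite. From (6),

$$\sqrt T\,\Xi_T^{-1}e_T(P)=\gamma\Omega_T^{-1}\Big(\frac1{\sqrt T}\sum_{t\le T}\psi_t\epsilon_t(P)+o(1)\Big).$$

The normalized sum is bounded in probability by Lemma 4-2. Reading off the first two components, we get

$$\begin{aligned}\sqrt T\,E_T^{11}(P)&=\frac\gamma{2\sqrt T}\sum_{t\le T} C^{-1}(x_tx_t^\top-C)C^{-1}\epsilon_t(P)+o_p(1),\\ \sqrt{n_T}\,E_T^{21}(P)&=\frac\gamma{2\sqrt{n_T}}\sum_{t\le T}\sigma_t\tilde v_tx_t^\top C^{-1}\epsilon_t(P)+o_p(1).\end{aligned}\tag{20}$$

3) *Linearization.* For large $T$, writing $e_T=e_T(P)$,

$$\Xi_T^{-1}(e_T-e_{T-1})=T^{-1}\Omega_T^{-1}\psi_T\big(\gamma\epsilon_T(P)-\phi_T^\top e_{T-1}\big)=O^*(1/T).$$

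Hence $E_T^{11}(P)-E_{T-1}^{11}(P)=O^*(1/T)$. By (19) with $a=\alpha$, also $E_T^{11}(\tilde P_{T-1})=O^*(1/T)$. It follows from (18) that $\Upsilon_T=\tilde P_T-\mathcal L(E_T^{11}(P))$ satisfies

$$\Upsilon_T=\gamma F^\top\Upsilon_{T-1}F+O^*(T^{2\alpha-1}).$$

As $2\alpha-1<-1/2$, (1) gives $\Upsilon_T=o(T^{-1/2})$. Using also (17) and (19), we obtain

$$\sqrt T\tilde P_T=\mathcal L\big(\sqrt TE_T^{11}(P)\big)+o(1),\qquad\sqrt{n_T}\tilde L_T=\Lambda_{22}^{-1}\sqrt{n_T}E_T^{21}(P)+o_p(1).$$

4) *Covariances.* By Lemma 4-2, the expressions in (20) converge in law to centered Gaussian matrices $\gamma Y$ and $\gamma W$. The covariances of $Y$ and $W$ are those of $\frac12C^{-1}(xx^\top-C)C^{-1}\epsilon$ and $\frac12vx^\top C^{-1}\epsilon$, where

$$\epsilon=2w^\top PFx+w^\top Pw-\operatorname{Tr}(P\Sigma).$$

By Fact C, $\frac14\mathbb E[\epsilon^2\mid x,v]=\nu+\{x^\top Gx-\operatorname{Tr}(GC)\}$. The moment formulas of Fact C then give

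$$\operatorname{Var}\operatorname{Tr}(SY)=2\nu\operatorname{Tr}(SC^{-1}SC^{-1})+8\operatorname{Tr}(SC^{-1}SG).$$

They also show that the rows of $W$ are uncorrelated, each with covariance $\nu C^{-1}+2G$. This is the claimed accuracy. ∎

## VI. Accuracy comparison

By Theorem 15, the data generated by Q-learning satisfy the hypothesis of Theorem 6. We can therefore compare the two approaches on the same trajectory.

We measure a gain error $\tilde L$ by $\operatorname{Tr}(\Lambda_{22}\tilde LC\tilde L^\top)$. For $\gamma=1$, this is the leading term of the excess average cost of the gain $L+\tilde L$. Let $\mathcal J_{\rm Q}$ and $\mathcal J_{\rm SysId}$ be its means under the two limit laws of $\sqrt{n_T}\tilde L$.

**Corollary 16.** *In the setting of Theorem 15, $\Gamma_P\succ\frac52G$ and $\Gamma_L\succ3G$. If $F\ne0$, then*

$$\frac{\mathcal J_{\rm Q}}{\mathcal J_{\rm SysId}}=N+2+\frac{N\operatorname{Tr}\{(P\Sigma)^2\}}{2\operatorname{Tr}(GC)}.$$

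*If $F=0$, then $\mathcal J_{\rm SysId}=0<\mathcal J_{\rm Q}$.*

*Proof.* The first claim follows from $G\preceq\operatorname{Tr}(GC)C^{-1}\prec\nu C^{-1}$. Under the limit law of Definition 5, the mean of the index is $\gamma^2\operatorname{Tr}(\Lambda_{22}^{-1})\operatorname{Tr}(\Gamma_LC)$. The last trace equals $\operatorname{Tr}(GC)$ for the classic approach and $2\operatorname{Tr}(GC)+N\nu$ for Q-learning. ∎

A gap of order $N$ was found in [16] for the evaluation of a fixed policy on a family of plants, by similar Gaussian moment computations. Corollary 16 concerns the learned controller, and holds for every plant whose optimal gain is stabilizing.

## VII. Conclusion

With weights and resets added, the Q-learning recursion of [1] needs neither stationarity nor persistent excitation. In closed loop it finds a stabilizing optimal controller without prior knowledge of the plant, and it attains the convergence rates of the classic approach. Its variance is larger by the amounts given in Theorem 15, which makes the accuracy comparison of [1] quantitative.

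The results are asymptotic. They do not bound the initial transient, which may be large, and the limit laws do not assert convergence of moments. The cases $\alpha\ge1/4$ and no dither at all remain open here.

## Appendix: Probabilistic tools

**Fact A** (Robbins and Siegmund [20]). Let $q_t,b_t\ge0$ be adapted to a filtration $(\mathcal G_t)$. If $\mathbb E[q_{t+1}\mid\mathcal G_t]\le q_t+b_t$ and $\sum_tb_t<\infty$ w.p.1, then $q_t$ has a finite limit w.p.1.

**Fact B** ([21, Cor. 3.1] and the Cramér–Wold device). Let $d_{T,t}$, $t\le T$, be square integrable vector martingale differences for a fixed filtration $(\mathcal G_t)$. Suppose that, in probability, $\sum_t\mathbb E[d_{T,t}d_{T,t}^\top\mid\mathcal G_{t-1}]$ tends to a deterministic matrix $V$ and $\sum_t\mathbb E[\|d_{T,t}\|^4\mid\mathcal G_{t-1}]$ tends to zero. Then $\sum_td_{T,t}\Rightarrow\mathcal N(0,V)$.

**Fact C** (Wick's formula and hypercontractivity [22, Chs. 1 and 5]). If $y\sim\mathcal N(m,S)$, $Z$ is symmetric and $p=y^\top Zy+b$, then

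$$\operatorname{Var}p=2\operatorname{Tr}\{(ZS)^2\}+4m^\top ZSZm,\qquad\mathbb Ep^4\le81(\mathbb Ep^2)^2.$$

If $x\sim\mathcal N(0,C)$ and $q_i=x^\top S_ix-\operatorname{Tr}(S_iC)$ with $S_i$ symmetric, then

$$\mathbb Eq_1q_2=2\operatorname{Tr}(S_1CS_2C),\qquad\mathbb Eq_1q_2q_3=8\operatorname{Tr}(S_1CS_2CS_3C).$$
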